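\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bfseries Finite-dimensional reductions of the stochastic\\ Hamilton--Jacobi--Bellman equation via contact symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
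\maketitle

\begin{abstract}
We classify the finite-parameter families of functions on which the stochastic Hamilton--Jacobi--Bellman equation reduces to a finite-dimensional backward SDE. We assume that the Hamiltonian is smooth, that a bracket condition of Kalman type holds, and that the filtration contains a Brownian motion which does not drive the state. On every relatively compact domain, and up to a fixed function, such a family is affine in some variables, as in Merton's problem, and is described in the others by a Euclidean Jordan algebra, as in linear-quadratic control. Every family in the list occurs, including those attached to the exceptional Jordan algebra. With $n$ state variables there are at most $(n+1)(n+2)/2$ parameters, and only locally linear-quadratic problems attain this bound. The proof is based on the contact symmetries of the family.
\end{abstract}

\section{Introduction}

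Two models from the 1960s still account for most closed-form results in stochastic control: the linear-quadratic regulator and Merton's portfolio problem with power utility~\cite{Merton}. Both remain tractable when their coefficients and terminal rewards are random. Dynamic programming then leads to a fully nonlinear backward stochastic PDE, the stochastic Hamilton--Jacobi--Bellman (HJB) equation of Peng~\cite{Peng} (see~\cite{Qiu} for recent work on its well-posedness). In these two models the solution stays in a family of functions with finitely many parameters, and the parameters solve a backward stochastic differential equation (BSDE). One obtains the stochastic Riccati equation in the first case~\cite{Bismut,Tang} and a scalar quadratic BSDE in the second~\cite{HIM}.

\medskip

De Vecchi, Mastrogiacomo, Turra and Ugolini~\cite{DMTU} brought contact geometry to bear on Peng's equation. Extending the stochastic Noether theorem of~\cite{TZ}, they attached local martingales to contact symmetries and found infinitely many of them in Merton's problem. They suggested that this structure is connected with the explicit solutions of the model and could produce further ones. This leads to the question studied here: \emph{what are all the finite-dimensional reductions of the stochastic HJB equation, when neither the control problem nor the form of the ansatz is prescribed?}

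\medskip

Earlier work on questions of this kind goes in three directions. The first is the geometric theory of finite-dimensional solutions of stochastic PDEs~\cite{BS,DV,FT}. In particular, Filipovi\'c and Teichmann~\cite{FT} showed that finite-dimensional realizations of interest rate models are affine under suitable hypotheses. The second is the study of linear spaces of functions that are invariant under a nonlinear operator~\cite{GS}. The closest results are Ocone's theorem that the functions in a finite-dimensional estimation algebra are quadratic polynomials~\cite{Ocone}, and Filipovi\'c's degree bound for polynomial term structures~\cite{Fil}. The former presupposes a Euclidean metric and the latter a polynomial ansatz. The third is the classification of affine diffusions on a given state space, such as a symmetric cone~\cite{CKMT} or a polyhedral or quadratic domain~\cite{SV}. We do not know of an earlier classification in which the metric, the coordinates and the state space are all unknown.

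\medskip

We give such a classification under three assumptions. The Hamiltonian is smooth along the family, with the supremum attained. One component of the Brownian motion does not drive the state, as happens with unhedgeable stochastic volatility. Finally, the optimal feedbacks satisfy a bracket condition which extends Kalman's rank condition. The volatility may be controlled and degenerate, and the parameters may enter the family nonlinearly.

Our main result (Theorem~\ref{thm:main}) says that, on each relatively compact domain, the family is then of the form
\begin{equation}\label{eq:intro}
u=u_0(x)+c+b\cdot s+\langle\beta,w\rangle+\langle\rho(a)w,w\rangle+\langle a,\zeta\rangle .
\end{equation}
Here $(c,b,\beta,a)$ are the parameters and $(s,\zeta,w)$ are independent functions of the state. The parameter $a$ lies in a Euclidean Jordan algebra $J$, $\rho$ is a representation of $J$, and $\zeta$ is a nonnegative element of $J$ of fixed rank. Merton's ansatz uses only $s$, and the linear-quadratic ansatz uses only $w$. Conversely, every family~\eqref{eq:intro} reduces some control problem. The list includes problems with $17$ and $26$ state variables whose Riccati equation takes values in the exceptional Jordan algebra. We also obtain a converse to Bismut's reduction: there are at most $(n+1)(n+2)/2$ parameters, and equality forces the problem to be locally linear-quadratic (Theorem~\ref{thm:LQ}).

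For Merton's problem this settles how far the symmetries of~\cite{DMTU} can go in producing such reductions. In a complete market their orbits give reductions with any number of parameters. Under our assumptions, one unhedgeable noise lowers that number to at most three (Section~\ref{s:merton}).

\medskip

The proof first builds, from the Hessian of the Hamiltonian, a Riemannian metric for which the family is closed under scalar products of gradients. The central step (Theorem~\ref{thm:cubic}) shows that, once the variables $s$ are removed, the family has no contact symmetry that is cubic in the momenta. The Jordan identity follows from this, as in the Tits--Kantor--Koecher construction~\cite{Koecher}. The use of an Euler vector field in that step parallels the work of Hwang and Mok~\cite{HM} on prolongations for nonsingular projective varieties. Our argument is local, and positivity takes the place of their global hypotheses. The metrics on the sets of fixed rank are known from Meng's generalized Kepler problems~\cite{Meng}, and Jordan algebras of quadratic forms under the product of gradients are used in~\cite{MR}.

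The paper concerns the existence and the form of reductions. We do not study the solvability of the resulting BSDEs.

\subsection*{Plan of the paper}

Section~\ref{s:survey} sets up the control problem, states the assumptions and collects the facts on Jordan algebras that we use. Section~\ref{s:geometry} is purely geometric and classifies the spaces of functions closed under products of gradients. The results on HJB equations are proved in Section~\ref{s:main}, and Section~\ref{s:merton} discusses Merton's problem.

\section{A short survey on reductions and Jordan algebras}\label{s:survey}

\subsection{Control problems with random coefficients}

The state space $M$ is a connected manifold of dimension $n\ge1$, and we write formulas in local coordinates. Given an $m$-dimensional Brownian motion $W$, we consider
\[
\dd X_t=\mu(t,X_t,\alpha_t,\omega)\dd t+\sum_{\ell=1}^m\sigma_\ell(t,X_t,\alpha_t,\omega)\dd W^\ell_t ,
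\]
and we maximize the expectation of $\int_0^TL(t,X_t,\alpha_t,\omega)\dd t+g(X_T,\omega)$. The coefficients are predictable, and we usually omit $(t,\omega)$. The Hamiltonian is
\[
H(x,p,q,\pi)=\sup_{\alpha}\Big\{\mu\cdot p+\frac12\sum_{\ell}\sigma_\ell^\top q\,\sigma_\ell+\sum_\ell\sigma_\ell\cdot\pi_\ell+L\Big\},
\]
where $p,\pi_1,\dots,\pi_m\in\R^n$ and $q$ is a symmetric matrix. It is convex in $(p,q,\pi)$. For functions $u$ and $\psi=(\psi_1,\dots,\psi_m)$ on $M$ we put $H[u,\psi]=H(x,\nabla u,D^2u,\nabla\psi)$, which does not depend on the coordinates. The stochastic HJB equation~\cite{Peng} is
\begin{equation}\label{eq:shjb}
\dd U_t=-H[U_t,\Psi_t]\dd t+\sum_\ell\Psi_{\ell,t}\dd W^\ell_t,\qquad U_T=g .
\end{equation}
Where $H$ is differentiable and the supremum is attained, the optimal coefficients are $\mu=H_p$ and $\sigma_\ell=H_{\pi_\ell}$, and
\begin{equation}\label{eq:env}
H_q=\frac12\sum_\ell H_{\pi_\ell}\otimes H_{\pi_\ell}.
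\end{equation}
Adding to $L$ the controlled generator applied to a function $u_0$ replaces $H[u,\psi]$ by $H[u_0+u,\psi]$. We call this operation \emph{subtracting $u_0$}.

\subsection{Finite-dimensional reductions}

A \emph{family with $d$ parameters} is a smooth function $u_\theta(x)$ on $\Theta\times M$, with $\Theta\subset\R^d$ open and connected, such that the functions $\partial_{\theta^1}u_\theta,\dots,\partial_{\theta^d}u_\theta$ are linearly independent for every $\theta$.

\begin{definition}\label{def:red}
The family is a \emph{reduction} of~\eqref{eq:shjb} if, for all $(t,\omega)$, all $\theta\in\Theta$ and all $z=(z_1,\dots,z_m)\in(\R^d)^m$, there is $f=f(t,\omega,\theta,z)\in\R^d$ such that
\begin{equation}\label{eq:red}
H[u_\theta,\partial_\theta u_\theta\cdot z]+\frac12\sum_\ell\partial^2_\theta u_\theta(z_\ell,z_\ell)=\partial_\theta u_\theta\cdot f\qquad\text{on }M .
\end{equation}
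\end{definition}

By It\^o's formula, \eqref{eq:red} is the identity which makes $U_t=u_{\theta_t}$ a solution of~\eqref{eq:shjb}, with $g=u_{\theta_T}$, whenever
\begin{equation}\label{eq:bsde}
\dd\theta_t=-f(t,\omega,\theta_t,Z_t)\dd t+\sum_\ell Z_{\ell,t}\dd W_t^\ell .
\end{equation}
All values of $z$ have to be allowed because the random terminal parameter $\theta_T$ is arbitrary.

\begin{assumption}\label{a:noise}
The last component of $W$ does not drive the state, that is, $\sigma_m\equiv0$.
\end{assumption}

The coefficients and the terminal reward may still depend on $W^m$.

\begin{assumption}\label{a:smooth}
For each $(t,\omega)$, the function $H$ is finite and smooth, and the supremum is attained, on an open set containing all points $(x,\nabla u_\theta(x),D^2u_\theta(x),\pi)$.
\end{assumption}

Evaluate $H_p$ and $H_{\pi_\ell}$ at the arguments appearing in~\eqref{eq:red}. This gives the optimal feedback coefficients, which we again denote by $\mu$ and $\sigma_\ell$. The Stratonovich drift is $\sigma_0=\mu-\frac12\sum_{\ell\ge1}(D\sigma_\ell)\sigma_\ell$. We call $\sigma_0,\dots,\sigma_m$ the \emph{optimal vector fields}; they depend on $(t,\omega,\theta,z)$. In the Lie algebra generated by all of them, let $\mathfrak i$ be the ideal generated by the differences $\sigma_\ell^{\theta,z}-\sigma_\ell^{\theta',z'}$, $0\le\ell\le m$, taken at the same $(t,\omega)$.

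\begin{assumption}\label{a:control}
The vector fields in $\mathfrak i$ span every tangent space of $M$.
\end{assumption}

\begin{remark}
For a linear-quadratic problem with uncontrolled volatility and the family of all quadratic polynomials, Assumption~\ref{a:control} follows from Kalman's rank condition. Where $\mathfrak i$ has constant rank less than $n$, its first integrals obey a closed equation that does not involve $(\theta,z)$. They are exogenous factors, which can be regarded as part of $\omega$. Some such assumption is needed, since for an uncontrolled Brownian motion the polynomials of degree at most $j$ form a reduction for every~$j$.
\end{remark}

\subsection{Jordan algebras}

A \emph{Jordan algebra} is a commutative algebra, here real, finite-dimensional and not necessarily unital, in which $v^2\circ(v\circ a)=v\circ(v^2\circ a)$. We write $\Lambda_v$ for multiplication by $v$. We use the following facts; see~\cite{Jacobson} for (J1)--(J3) and~\cite{FK} for (J4).
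\begin{enumerate}[(J1)]
\item Powers of an element associate, and every commutator $[\Lambda_v,\Lambda_{v'}]$ is a derivation.
\item There is a largest ideal $R$ consisting of nilpotent elements. It has a complementary semisimple subalgebra, which has a unit (Wedderburn principal theorem).
\item If $\varepsilon^2=\varepsilon$, the algebra is the sum of the eigenspaces $P_0,P_{1/2},P_1$ of $\Lambda_\varepsilon$. The space $P_1$ is a subalgebra, $P_1\circ P_0=0$, and $(P_0+P_1)\circ P_{1/2}\subset P_{1/2}$. For $a\in P_1$ one has $\Lambda_{a^2}=2\Lambda_a^2$ on $P_{1/2}$.
\item A unital Jordan algebra $J$ is \emph{Euclidean} if a sum of squares vanishes only when each element does. It then has a scalar product for which every $\Lambda_a$ is symmetric. Its cone of squares is self-dual, and $\Lambda_\zeta\ge0$ for $\zeta$ in that cone. The elements of the cone with a prescribed rank in each simple factor form a connected manifold $\mathcal O$, called a \emph{stratum}. One has $T_\zeta\mathcal O=J\circ\zeta$, and $\dim\mathcal O$ increases strictly with each rank.
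\end{enumerate}
The simple Euclidean algebras are the real symmetric, complex Hermitian and quaternionic Hermitian matrices, the spin factors, and the exceptional algebra of $3\times3$ octonionic Hermitian matrices. A \emph{representation} of $J$ on a Euclidean space $N$ is a linear map $\rho$ into the symmetric operators with $\rho(a^2)=\rho(a)^2$. We allow $J=0$, $N=0$ and $\rho=0$.

\begin{definition}\label{def:standard}
A \emph{model space} is the space of functions
\begin{equation}\label{eq:model}
c+b\cdot s+\langle\beta,w\rangle+\langle\rho(a)w,w\rangle+\langle a,\zeta\rangle,\qquad (c,b,\beta,a)\in\R\times\R^k\times N\times J,
\end{equation}
of $(s,\zeta,w)\in\R^k\times\mathcal O\times N$, where $k\ge0$, $J$ is Euclidean, $\mathcal O$ is a stratum and $\rho$ is a representation. A space of functions on $M$ is \emph{standard} if it is the pull-back of a model space by a submersion $M\to\R^k\times\mathcal O\times N$.
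\end{definition}

Affine functions correspond to $J=N=0$. Quadratic polynomials correspond to $k=0$, $\mathcal O=\{0\}$ and $J$ the symmetric operators on $N$. The rank-one stratum of a spin factor gives $\spn\{1,x^1,\dots,x^n,|x|\}$ on $\R^n\setminus\{0\}$, $n\ge2$.

\section{Linear families of functions via contact symmetries}\label{s:geometry}

\subsection{Spaces closed under products of gradients}

In this section $M$ is a connected Riemannian manifold and $\Gamma(v,v')=\langle\grad v,\grad v'\rangle$. Let $V\subset C^\infty(M)$ be a finite-dimensional space containing the constants. We call $V$ \emph{closed} if $\Gamma(V,V)\subset V$, and \emph{homogeneous} if the vector fields $\xi$ with $\xi V\subset V$ span every tangent space. We say that $V$ is \emph{spanning} if its differentials span every cotangent space. A closed spanning space is homogeneous, because it is preserved by its own gradients.

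\begin{theorem}\label{thm:geo}
Every closed homogeneous space $V$ is standard.
\end{theorem}

The proof takes up the rest of the section. If $\xi V\subset V$ and $\varphi_\tau$ is the local flow of $\xi$, then
\begin{equation}\label{eq:flow}
v\circ\varphi_\tau=e^{\tau\xi}v,\qquad v\in V,
\end{equation}
wherever the flow is defined. Here $e^{\tau\xi}$ is the exponential of an endomorphism of $V$. By homogeneity, any two points are joined by a composition of such flows.

Let $V_x=\{v\in V:\dd v(x)=0\}$, and let $V'$ be the sum of all the spaces $V_x$. Thus $V'$ is spanned by the members of $V$ that have a critical point.

\begin{lemma}\label{lem:basic}
Let $V$ be closed and homogeneous.
\begin{enumerate}[(i)]
\item A function in $V$ is determined by its $2$-jet at any point. In particular $\dim V\le(n+1)(n+2)/2$.
\item The dimension of $V_x$ is constant, and $V'=\sum_{x\in O}V_x$ for every nonempty open set $O$. Every vector field preserving $V$ preserves $V'$. In particular $\Gamma(V,V')\subset V'$.
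\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $v$ vanishes to infinite order at $x$. Then $(\xi_1\cdots\xi_jv)(x)=0$ for all fields $\xi_i$ preserving $V$, and~\eqref{eq:flow} gives $v=0$. If $v$ vanishes to finite order $j\ge3$, then $\Gamma(v,v)$ vanishes to order exactly $2j-2>j$. Iterating produces infinitely many independent functions in $V$, which is impossible. (A count of degrees of this kind underlies~\cite{Fil,Ocone}.)

(ii) By~\eqref{eq:flow}, $e^{-\tau\xi}V_x=V_{\varphi_\tau(x)}$, so the dimension is constant. Differentiating at $\tau=0$ shows that $\sum_{x\in O}V_x$ is preserved by $\xi$. It is therefore preserved by all $e^{\tau\xi}$, and so contains every $V_x$.
\end{proof}

\subsection{Contact symmetries of the family}

As in~\cite{DMTU}, a function $h(x,p)$ generates an infinitesimal contact transformation, which acts on a function $v$ by $h[v]=h(x,\nabla v)$. It is a \emph{symmetry of $V$} if $h[v]\in V$ for all $v\in V$. It then defines a vector field $\hat h\colon v\mapsto h[v]$ on $V$. For the Poisson bracket $\{h,h'\}=h_p\cdot h'_x-h'_p\cdot h_x$, the chain rule gives
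\begin{equation}\label{eq:bracket}
\widehat{\{h,h'\}}(v)=D\hat h(v)\,\hat h'(v)-D\hat h'(v)\,\hat h(v).
\end{equation}
Let $\g_j$ be the space of symmetries that are homogeneous polynomials of degree $j$ in $p$. Then $\g_0=V$, $\g_1$ consists of the vector fields preserving $V$, and $\{\g_i,\g_j\}\subset\g_{i+j-1}$. The space $V$ is closed exactly when the kinetic energy $\kappa=\frac12|p|^2$ belongs to $\g_2$. If $V$ is spanning, $h\mapsto\hat h$ is injective and each $\g_j$ is finite-dimensional.

\begin{theorem}\label{thm:cubic}
Let $V$ be closed and homogeneous, and let $h$ be a symmetry of $V'$ which is homogeneous of degree three in $p$. Then $h[v]=0$ for all $v\in V'$.
\end{theorem}

We first establish a local normal form.

\begin{lemma}\label{lem:normal}
Let $V$ be closed and spanning, and let $x_0\in M$. There are a function $e\in V$, a decomposition $V=V^0\oplus V^1\oplus V^2$, and coordinates $(r,y)$ centred at $x_0$, either group possibly empty, with the following properties.
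\begin{enumerate}[(i)]
\item The field $E=\grad e$ acts on $V^\nu$ as multiplication by $\nu$. Moreover $V^0=\spn\{1,r^a\}$, $V^1=\spn\{y^i\}$ and $E=y\cdot\partial_y$.
\item Each $\g_j$ is the sum of the eigenspaces $\g_j^\nu$ of $\ad_E=\{E,\cdot\}$, and the weights $\nu$ are integers with $\nu\ge-j$.
\item There is a positive definite matrix $A(r)=I+\sum_ar^aS_a$, with $S_a$ constant and symmetric, such that
\[
e=\tfrac12\,y^\top A(r)^{-1}y,\qquad \gamma:=\tfrac12\,p_y^\top A(r)\,p_y\in\g_2^{-2}.
\]
Every function in $V^2$ equals $\frac12y^\top A(r)^{-1}Ky$ for a constant symmetric matrix $K$ that commutes with all the $S_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak m=\{v\in V:v(x_0)=0\}$ and $V^2=\mathfrak m\cap V_{x_0}$. By Lemma~\ref{lem:basic}, taking the Hessian at $x_0$ identifies $V^2$ with a space $\mathcal K$ of symmetric operators on $T_{x_0}M$. If $v,v'\in V^2$ have Hessians $K,K'$, then $\Gamma(v,v')\in V^2$ has Hessian $KK'+K'K$. Hence $\mathcal K$ contains all positive powers of its elements. Let $P$ be the orthogonal projection onto the range of the sum of the squares of a basis of $\mathcal K$. It is a polynomial without constant term in that sum, so $P\in\mathcal K$. Also $PK=KP=K$ for all $K\in\mathcal K$. Let $e\in V^2$ have Hessian $P$.

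The field $E=\grad e$ kills constants, preserves $\mathfrak m$, and acts as $2$ on $V^2$. On $\mathfrak m/V^2\cong T^*_{x_0}M$ it acts as the projection $P$. Thus it is diagonalizable on $V$, with eigenvalues in $\{0,1,2\}$. Choose bases $r^a$ and $y^i$ of its eigenspaces in $\mathfrak m$ for the eigenvalues $0$ and $1$, with the $\dd y^i$ orthonormal at $x_0$. These are coordinates, and (i) holds. We take the chart to be a product of balls. A smooth function on it with $Ev=\nu v$ is then a homogeneous polynomial of degree $\nu$ in $y$, and is zero if $\nu<0$.

By~\eqref{eq:bracket}, $\ad_E$ is induced by the natural action of $E$ on polynomial maps $V\to V$. It is therefore diagonalizable, with integer eigenvalues. In coordinates $\ad_E=y\cdot\partial_y-p_y\cdot\partial_{p_y}$, so an element of $\g_j^\nu$ with $\nu<-j$ vanishes in the chart. It is then zero by Lemma~\ref{lem:basic}(i). This proves (ii).

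The component of $\kappa$ of weight $-2$ is $\gamma=\frac12p_y^\top A(r)p_y$, where $A^{ij}$ is the restriction of $\Gamma(y^i,y^j)$ to $y=0$. This matrix is positive definite and $A(0)=I$. Since $A^{ij}=\{\{\gamma,y^i\},y^j\}\in V^0$, it is affine in $r$. Write $v\in V^2$ as $\frac12y^\top Q(r)y$. Then $(AQy)^i=\{\{\gamma,v\},y^i\}\in V^1$, so $K=AQ$ is constant. As $K=Q(0)$ and $A^{-1}K$ are symmetric, $K$ commutes with $A(r)$, and hence with each $S_a$. Finally, the component of weight one of the identity $\Gamma(e,y^i)=y^i$ says that $K=I$ for $v=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
\emph{Step 1: passing to a quotient.} By Lemma~\ref{lem:basic}, the evaluation map $M\to(V')^*$ has constant rank. Near a point it is a submersion onto a connected manifold $\bar M$, to which the functions of $V'$ descend. The tensors $\Gamma$ and $h$ descend too, because their values on differentials of functions in $V'$ belong to $V'$. On $\bar M$ the space $V'$ is closed and spanning, and it is spanned by functions with a critical point. By Lemma~\ref{lem:basic}(i), it suffices to prove the assertion on $\bar M$. So we may assume that $V$ is spanning and $V=V'$, and we must show that $\g_3=0$.

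We use the notation of Lemma~\ref{lem:normal}. The matrices $S_a$ are now \emph{linearly independent}. Indeed, if $\sum c^aS_a=0$, the field $\sum c^a\partial_{r^a}$ maps $V$ into the constants. It therefore kills every function of $V$ with a critical point in the chart. These functions span $V$, so $c=0$.

\emph{Step 2: if $\xi\in\g_1^\nu$ with $\nu\ge0$ kills $V^1\oplus V^2$, then $\xi=0$.} Write $\xi=\sum\xi^a\partial_{r^a}$, where $\xi^a=\xi r^a\in V^\nu$. We may assume $\nu\le2$. Put $S=\xi A=\sum\xi^aS_a$. Then
\[
0=\xi e=-\tfrac12\,(A^{-1}y)^\top S\,(A^{-1}y).
\]
If $\nu=0$, the matrix $S$ does not depend on $y$. Hence $S=0$ and $\xi=0$.

If $\nu>0$, then $\xi S=0$, and a second differentiation gives
\[
0=\xi^2e=(SA^{-1}y)^\top A^{-1}(SA^{-1}y).
\]
Writing $S(y)$ for the value of $S$ at $(0,y)$, we obtain $S(y)y=0$ for all $y$. It is enough to show $S(y)=0$, because functions in $V^1$ and $V^2$ are determined by their restriction to $r=0$.

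For $\nu=1$, the trilinear form $\langle S(y)y',y''\rangle$ is antisymmetric in its first two arguments and symmetric in its last two, so it vanishes. For $\nu=2$, we have $S(y)=\frac12\sum\langle K^ay,y\rangle S_a$, where each $K^a$ commutes with $S(y)$. Differentiating $S(y)y=0$ in a direction $y'$ gives
\[
\sum_a\langle K^ay,y'\rangle S_ay+S(y)y'=0 .
\]
Suppose that $y'$ is an eigenvector of $S(y)$ with a nonzero eigenvalue. Each $K^ay$ lies in $\ker S(y)$ and is thus orthogonal to $y'$. The last identity then gives $S(y)y'=0$, a contradiction. So $S(y)=0$.

\emph{Step 3: nonnegative weights.} We claim that
\begin{equation}\label{eq:vanish}
\g_j^\nu=0\qquad\text{if }\nu\ge0\text{ and }j+\nu\ge3 .
\end{equation}
This holds for $j=0$. Let $j\ge1$ and $h\in\g_j^\nu$. By induction on $j$, $h$ commutes with $V^1\oplus V^2$. Since $V$ is abelian for the Poisson bracket, bracketing $h$ with $j-1$ elements of $V^0$ gives a vector field as in Step~2, which is zero. So every $j$-fold bracket of $h$ with elements of $V$ vanishes. As $V$ is spanning, $h=0$.

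\emph{Step 4: negative weights.} We have
\[
\{E,e\}=2e,\qquad\{E,\gamma\}=-2\gamma,\qquad\{\gamma,e\}=E .
\]
Thus $\mathfrak{sl}_2$ acts on $\bigoplus_j\g_j$. The action preserves the sum of the spaces $\g_j^\nu$ with a given value of $2j+\nu$, and this sum is finite-dimensional because $\nu\ge-j$. In a finite-dimensional $\mathfrak{sl}_2$-module, the $i$-th power of the raising operator is injective on the space of weight $-i$. Hence $\ad_e^{\,i}$ embeds $\g_3^{-i}$ in $\g_{3-i}^{\,i}$ for $i=1,2,3$. The latter spaces vanish by~\eqref{eq:vanish}, and so do the $\g_3^\nu$ with $\nu\ge0$. Therefore $\g_3=0$.
\end{proof}

\subsection{The Jordan structure}

\begin{lemma}\label{lem:jordan}
If $V$ is closed and homogeneous, then $V'$ is a Jordan algebra for the product $v\circ v'=\Gamma(v,v')$.
\end{lemma}

\begin{proof}
We write the product by juxtaposition, with $v^3=vv^2$. Fix $a\in V'$. By~\eqref{eq:bracket}, the symmetries $\kappa$, $\{\kappa,a\}$ and $\{\kappa,\{\kappa,a\}\}$ of $V'$ act by
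\[
v\mapsto\tfrac12v^2,\qquad v\mapsto va,\qquad v\mapsto v(va)-\tfrac12v^2a .
\]
One more bracket with $\kappa$ gives a cubic symmetry, which acts trivially by Theorem~\ref{thm:cubic}. Written out, this says
\begin{equation}\label{eq:quartic}
2v(v(va))+v^3a=2v(v^2a)+v^2(va).
\end{equation}
Taking $a=v$ yields $v^2v^2=vv^3$. The derivative of this identity in the direction $a$ is
\[
4v^2(va)=v^3a+v(v^2a)+2v(v(va)).
\]
Substituting~\eqref{eq:quartic} on the right gives $v^2(va)=v(v^2a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
All powers refer to the Jordan product. The constant function $1$ annihilates $V'$, and a sum of squares vanishes only if each function in it is constant.

Write $V'=J\oplus R$ as in (J2). The constants lie in $R$, so $J$ is Euclidean. Suppose that $v^j=0$ with $j\ge4$. Then $(v^{j-2})^2=0$, so $v^{j-2}$ is constant and $v^{j-1}=0$. Hence every $v\in R$ satisfies $v^4=0$, and $v^2$ is constant. Thus $\Gamma$ restricts to a real bilinear form on $R$, which is nonnegative with kernel $\R1$.

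Let $\varepsilon$ be the unit of $J$, and decompose $R=R_0\oplus R_{1/2}\oplus R_1$ by (J3). Note that $1\in R_0$. For $v\in R_1$ we have $v^2\in R_1\cap\R1=0$. So $R_1=0$, and $J$ is the eigenspace of $\Lambda_\varepsilon$ for the eigenvalue $1$. In the same way, $R_0\circ R_{1/2}\subset R_{1/2}\cap\R1=0$.

Let $N$ be the sum of $R_{1/2}$ and a complement of $\R1$ in $R_0$, with the scalar product $\Gamma$. Put $\rho(a)=2\Lambda_a|_N$ for $a\in J$. By (J3), $\rho(a^2)=\rho(a)^2$. For $v,v'\in R_{1/2}$, the derivation $[\Lambda_v,\Lambda_{v'}]$ kills $\varepsilon$, so it preserves $J$. It also takes values in $R$, so it vanishes on $J$. This means $v\circ(a\circ v')=v'\circ(a\circ v)$. Hence $\rho(a)$ is symmetric, and $\rho$ is a representation.

Define $w\colon M\to N$ and $\zeta\colon M\to J$ by
\[
v(x)=2\langle v,w(x)\rangle\quad(v\in N),\qquad a(x)=\langle a,\zeta(x)\rangle+\langle\rho(a)w(x),w(x)\rangle\quad(a\in J).
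\]
Call the last two terms $\zeta_a$ and $Q_a$. In an orthonormal basis of $N$ we have $\Gamma(w^i,w^j)=\frac14\delta^{ij}$. Therefore
\[
\Gamma(Q_a,v)=\langle\rho(a)v,w\rangle=\Gamma(a,v)\quad(v\in N),\qquad\Gamma(Q_a,Q_a)=Q_{a^2}.
\]
It follows that $\Gamma(\zeta_a,w^i)=0$ and $\Gamma(\zeta_a,\zeta_a)=\zeta_{a^2}$. In particular $\langle a^2,\zeta\rangle\ge0$ for all $a$, so $\zeta$ takes values in the cone of squares.

The differential of $(\zeta,w)$ sends $\grad\zeta_a$ to $(a\circ\zeta,0)$, and sends the fields $\grad w^i$ to a basis of $0\times N$. It kills the orthogonal complement of all these gradients. Its image is thus $(J\circ\zeta)\times N$. Its rank is $\dim V'-\dim V_x$, which is constant. The ranks of $\zeta$ in the simple factors are lower semicontinuous, so by (J4) they are locally constant. Hence $\zeta$ takes values in one stratum $\mathcal O$, and $(\zeta,w)$ is a submersion into $\mathcal O\times N$.

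Finally, let $s^1,\dots,s^k$ be a basis of a complement of $V'$ in $V$. If $b\ne0$ and $v\in V'$, the function $b\cdot s+v$ has no critical point, by the definition of $V'$. So $(s,\zeta,w)$ is a submersion. By construction, $V$ is the pull-back of~\eqref{eq:model}, and $V'$ is the subspace $b=0$.
\end{proof}

\begin{remark}
Suppose that $V$ is spanning and choose $s$ as in the proof. If $k=0$, Theorem~\ref{thm:cubic} applied to $h_{ppp}(x,\nabla v)$ shows that every symmetry $h(x,p)$ of $V$ is at most quadratic in $p$. The symmetries then form a finite-dimensional Lie algebra. If $k>0$, every function of $\partial_su$ is a symmetry. So the variables $s$ are present exactly when the family has an infinite-dimensional algebra of such symmetries.
\end{remark}

\section{Classification of the reductions}\label{s:main}

\subsection{The case of the stochastic HJB equation}

The following is our main result.

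\begin{theorem}\label{thm:main}
Let $(u_\theta)$ be a reduction satisfying Assumptions~\ref{a:noise}--\ref{a:control}, and let $u_0$ be one of its members. Then the functions $u_\theta-u_0+c$, with $c\in\R$, fill an open subset of a linear space $V$ of dimension at most $(n+1)(n+2)/2$. On every nonempty connected open set $M_0\subset M$ with compact closure, $V$ is standard.

The parameters $(c,b,\beta,a)$ of~\eqref{eq:model} can be chosen to be linear coordinates on $V$ in which the driver of~\eqref{eq:bsde} has the following properties.
\begin{enumerate}[(i)]
\item Its $b$-component depends locally only on $(t,\omega)$, on $b$, and on the $b$-components of $z$.
\item When the $b$-components of $z$ are fixed, it is a polynomial of degree at most two in the other components of $z$.
\item If the volatility does not depend on the control, it is locally a polynomial of degree at most two in $(c,\beta,a)$.
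\end{enumerate}

Conversely, every model space on a manifold of positive dimension is a reduction, satisfying Assumptions~\ref{a:noise}--\ref{a:control}, of some control problem.
\end{theorem}

The BSDE is therefore triangular. One first solves for $b$. With uncontrolled volatility, what remains is a stochastic Riccati equation. We prepare the proof with three lemmas, all under the hypotheses of the theorem.

\begin{lemma}\label{lem:affine}
The functions $u_\theta-u_0+c$ fill a connected open subset $\Theta'$ of a finite-dimensional space $V$. For each $(t,\omega)$,
\[
F(v,z)=H[u_0+v,z]
\]
is a smooth map from $\Theta'\times V^m$ to $V$. All optimal vector fields preserve $V$, and $V$ is homogeneous.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:noise}, $H$ does not depend on $\pi_m$. Varying $z_m$ in~\eqref{eq:red} and polarizing gives
\[
\partial_{\theta^i}\partial_{\theta^j}u_\theta=\sum_lC_{ij}^l(\theta)\,\partial_{\theta^l}u_\theta .
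\]
The coefficients are smooth, as one sees by evaluating at $d$ suitable points of $M$. Along any path in $\Theta$, this is a linear ODE for the functions $\partial_{\theta^l}u_\theta$, with coefficients independent of $x$. Their span is therefore independent of $\theta$, and $\theta\mapsto u_\theta-u_0$ is a local diffeomorphism into it. Let $V$ be the sum of this span and the constants. Since $H$ involves only derivatives, \eqref{eq:red} shows that $F$ takes values in $V$. It is smooth because its values at points of $M$ are.

For $\phi\in V$ and $\ell\ge1$, identity~\eqref{eq:env} gives
\begin{equation}\label{eq:DF}
\partial_{z_\ell}F\cdot\phi=\sigma_\ell\phi,\qquad\partial_vF\cdot\phi=\sigma_0\phi+\frac12\sum_{\ell\ge1}\sigma_\ell(\sigma_\ell\phi).
\end{equation}
The left-hand sides lie in $V$, so $\sigma_1,\dots,\sigma_m$ and then $\sigma_0$ preserve $V$. Homogeneity follows from Assumption~\ref{a:control}.
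\end{proof}

With $v\in\Theta'$ as the parameter, $F$ is the driver of the BSDE. Call a smooth field $\Gamma$ of nonnegative symmetric bilinear forms on covectors \emph{admissible} on an open set if, for each $\phi\in V$, the function $\Gamma(\dd\phi,\dd\phi)$ agrees on that set with an element of $V$. Its range at $x$ is the subspace of $T_xM$ annihilated by its kernel.

\begin{lemma}\label{lem:hessian}
Fix $(t,\omega,v,z)$, and let a dot denote the derivative in any direction of $(v,z)$. There are tensors $\Gamma_0,\dots,\Gamma_m$, admissible on $M$, such that at every point
\[
\dot\sigma_\ell\in\operatorname{ran}\Gamma_\ell\quad(\ell\ge1),\qquad\dot\sigma_0+\frac12\sum_{\ell\ge1}[\sigma_\ell,\dot\sigma_\ell]\in\operatorname{ran}\Gamma_0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Hessian of $H$ in $(p,q,\pi)$, evaluated along $(u_0+v,z)$. It is nonnegative by convexity. Differentiating~\eqref{eq:env} shows that
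\begin{equation}\label{eq:kernel}
\big(0,\;q',\;(-q'\sigma_\ell)_\ell\big)\in\ker\mathcal B\qquad\text{for every symmetric }q' .
\end{equation}
For a covector $\eta$ and $\ell\ge1$, let $I_\ell\eta$ have $\pi_\ell$-component $\eta$ and all other components zero. Let $I_0\eta=(\eta,0,(-(D\sigma_\ell)^\top\eta)_\ell)$. Define $\Gamma_\ell(\eta,\eta)=\mathcal B(I_\ell\eta,I_\ell\eta)$ for $0\le\ell\le m$.

Let $\phi\in V$. For $\ell\ge1$, $\Gamma_\ell(\dd\phi,\dd\phi)$ is the second derivative of $F$ in $z_\ell$ in the direction $\phi$. By~\eqref{eq:kernel}, $\Gamma_0(\dd\phi,\dd\phi)$ is the second derivative of $F$ in the direction $(\phi,(-\sigma_\ell\phi)_\ell)\in V\times V^m$. Hence all these tensors are admissible.

If $\Gamma_\ell(\eta,\eta)=0$, then $I_\ell\eta\in\ker\mathcal B$ because $\mathcal B\ge0$. Pair $I_\ell\eta$ under $\mathcal B$ with $(\nabla\dot v,D^2\dot v,\nabla\dot z)$. For $\ell\ge1$ this gives $\eta\cdot\dot\sigma_\ell=0$. For $\ell=0$ it shows that $\eta$ annihilates
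\[
\dot\mu-\sum_{\ell\ge1}(D\sigma_\ell)\dot\sigma_\ell=\dot\sigma_0+\frac12\sum_{\ell\ge1}[\sigma_\ell,\dot\sigma_\ell].\qedhere
\]
\end{proof}

The next construction is a version of the controllability Gramian.

\begin{lemma}\label{lem:gramian}
Every compact set $C\subset M$ has a neighbourhood carrying a positive definite admissible tensor.
\end{lemma}

\begin{proof}
For $x\in C$, let $\mathcal R_C(x)$ be the sum of the ranges at $x$ of all tensors admissible near $C$. Let $\mathfrak d$ be the space of smooth vector fields $Y$ such that $Y(x)\in\mathcal R_C(x)$ for all compact $C$ and all $x\in C$.

Let $\xi$ be a field preserving $V$, with flow $\varphi_\tau$, and let $C'$ be a compact neighbourhood of $C$. By~\eqref{eq:flow}, for small $\tau$ the pull-back by $\varphi_\tau$ of a tensor admissible near $C'$ is admissible near $C$. Hence $(\varphi_\tau^*Y)(x)\in\mathcal R_C(x)$ for $Y\in\mathfrak d$ and $x\in C$. Differentiating in $\tau$ gives $[\xi,Y]\in\mathfrak d$. In particular, $\mathfrak d$ is stable under brackets with the optimal fields.

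By Lemma~\ref{lem:hessian}, $\mathfrak d$ contains $\dot\sigma_\ell$ for $\ell\ge1$, and then also $\dot\sigma_0$. Integrating along paths in $\Theta'\times V^m$, we see that it contains the differences of optimal fields. So $\mathfrak i\subset\mathfrak d$, and $\mathcal R_C(x)=T_xM$ by Assumption~\ref{a:control}. By compactness, a finite sum of admissible tensors is positive definite near $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The space $V$ of Lemma~\ref{lem:affine} is homogeneous. By~\eqref{eq:flow}, its restriction to $M_0$ is injective. Lemma~\ref{lem:gramian} provides a Riemannian metric on $M_0$ for which $V$ is closed. Lemma~\ref{lem:basic} now gives the bound on the dimension, and Theorem~\ref{thm:geo} shows that $V$ is standard, with $V'=\{b=0\}$.

By~\eqref{eq:DF} and Lemma~\ref{lem:basic}(ii), the derivatives of $F$ in directions belonging to $V'\times(V')^m$ lie in $V'$. This proves (i).

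The third derivative of $F$ in $z_\ell$, in a direction $\phi\in V'$, is $H_{\pi_\ell\pi_\ell\pi_\ell}(\nabla\phi,\nabla\phi,\nabla\phi)$. It lies in $V'$, so it vanishes by Theorem~\ref{thm:cubic}. Thus, for each $x$, the function $F(v,z+z')(x)$ of $z'\in(V')^m$ is a polynomial of degree at most two in each $z'_\ell$ separately. It is convex, so it lies above an affine function. It also lies below the average of its values at the $m$ points $(0,\dots,mz'_\ell,\dots,0)$. It therefore has at most quadratic growth, and (ii) follows.

If the volatility is uncontrolled, the third derivative of $F$ in $v$ in a direction $\phi\in V'$ is $H_{ppp}(\nabla\phi,\nabla\phi,\nabla\phi)$. It vanishes by the same theorem, which gives (iii).

For the converse, let $V$ be a model space. By (J4), the formula $\Gamma(\zeta_a,\zeta_a)=\langle\Lambda_\zeta a,a\rangle$, with $\zeta_a=\langle a,\zeta\rangle$, defines a Riemannian metric on $\mathcal O$. Take its product with the flat metrics given by $\Gamma(s^i,s^j)=\delta^{ij}$ and $\Gamma(w^i,w^j)=\frac14\delta^{ij}$. For the function $v$ in~\eqref{eq:model} we find
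\[
\Gamma(v,v)=|b|^2+\tfrac14|\beta|^2+\langle\rho(a)\beta,w\rangle+\langle\rho(a^2)w,w\rangle+\langle a^2,\zeta\rangle\in V .
\]
Choose predictable $V$-valued processes $v_0,\dots,v_{m-1}$. Consider the problem with controls $\alpha\in V$, Stratonovich drift $\grad\alpha$, volatilities $\sigma_\ell=\grad v_\ell$ for $1\le\ell<m$ and $\sigma_m=0$, and reward $L=v_0-\frac12\Gamma(\alpha,\alpha)$. For $v\in V$ and $z\in V^m$,
\begin{equation}\label{eq:riccati}
H[v,z]=v_0+\frac12\Gamma(v,v)+\sum_{\ell=1}^{m-1}\Big(\frac12\Gamma\big(v_\ell,\Gamma(v_\ell,v)\big)+\Gamma(v_\ell,z_\ell)\Big)\in V .
\end{equation}
So $V$ is a reduction. Its gradients span every tangent space and the optimal drift is $\grad v$. Hence Assumptions~\ref{a:smooth} and~\ref{a:control} hold.
\end{proof}

\begin{remark}
Take $k=0$, $N=0$, $J$ exceptional, and $\mathcal O$ of rank one or two, so that $n=17$ or $n=26$. The resulting problem is not a quotient of a linear-quadratic one, in the following sense. There is no submersion from an open subset of a vector space to $\mathcal O$ which pulls $V$ back to quadratic polynomials and relates $\Gamma$ to a constant matrix $G$. Otherwise the Hessians $K_a$ of these polynomials would satisfy $K_{a^2}=2K_aGK_a$. Then $a\mapsto2GK_a$ would be a Jordan homomorphism into a matrix algebra, and hence zero, since $J$ is simple and exceptional~\cite{Jacobson}. As squares span $J$, all $K_a$ would vanish. The functions $\langle a^2,\zeta\rangle$ would then be constant on an open set, which is false.
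\end{remark}

\subsection{Reductions of maximal dimension}

When the volatility is controlled, Theorem~\ref{thm:main} does not describe in closed form how the driver depends on $(\beta,a)$. In the maximal case we can identify the Hamiltonian itself.

\begin{theorem}\label{thm:LQ}
In the setting of Theorem~\ref{thm:main}, suppose that $\dim V=(n+1)(n+2)/2$. Near every point $x_0$ there are coordinates in which $V$ consists of all polynomials of degree at most two. After subtracting $u_0$, for each $(t,\omega)$ the function $H$ agrees, for $(x,p,q)$ near $(x_0,0,0)$ and all $\pi$, with the Hamiltonian of a problem in which $\mu,\sigma$ are affine and $L$ is quadratic in $(x,\alpha)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(i), $V$ realizes all $2$-jets, so it is spanning. In Lemma~\ref{lem:normal} we have $\dim V^2=n(n+1)/2$, which leaves no room for coordinates $r$. Thus $V$ consists of the quadratic polynomials in $y$, which we rename $x$, and $V'=V$.

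After subtracting $u_0$, the jets of the family fill a neighbourhood of $(x_0,0,0)$. By Theorem~\ref{thm:main}(ii), on that neighbourhood
\[
H=\tfrac12\langle B\pi,\pi\rangle+\langle D,\pi\rangle+h,
\]
where $B,D,h$ depend on $(x,p,q)$. Evaluate them along a member $v$ of the family. Testing $F(v,z)\in V$ with each $z_\ell$ a linear combination of the functions $x^i$ and $(x^i)^2$ shows that $B$ is then constant, $D$ is affine and $h$ is quadratic in $x$. In other words, for fixed $q$, the derivatives of $B,D,h$ of orders $1,2,3$ respectively vanish in every direction $(x',qx')$ of the variables $(x,p)$.

Let $\mathbf q$ be the block diagonal matrix with $m$ blocks $q$. For a variation $\mathbf q'$, identity~\eqref{eq:env} reads
\[
B'=B\mathbf q'B,\qquad D'=B\mathbf q'D,\qquad h'=\tfrac12\langle\mathbf q'D,D\rangle .
\]
Denote the values at $q=0$ by the index $0$. Solving these ODEs along rays gives
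\begin{equation}\label{eq:solved}
B=(I-B_0\mathbf q)^{-1}B_0,\qquad D=(I-B_0\mathbf q)^{-1}D_0,\qquad h=h_0+\tfrac12\langle\mathbf qD,D_0\rangle .
\end{equation}
As $q$ ranges over small symmetric matrices, the directions $(x',qx')$ fill a set with nonempty interior. Since $B_0=(I+B\mathbf q)^{-1}B$, the first derivative of $B_0$ vanishes in all these directions, so $B_0$ is constant. The second formula in~\eqref{eq:solved} then shows in the same way that $D_0$ is affine, and the third that $h_0$ is quadratic.

Hence $H(x,p,0,\pi)$ is a polynomial of degree at most two, convex in $(p,\pi)$. Write it as
\[
\tfrac12|G(p,\pi)|^2+\langle l(x),(p,\pi)\rangle+Q(x),
\]
with $G$ linear, $l$ affine and $Q$ quadratic. This is the value at $q=0$ of the Hamiltonian of the problem $(\mu,\sigma)=l(x)+G^\top\alpha$, $L=Q(x)-\frac12|\alpha|^2$. Both Hamiltonians obey~\eqref{eq:solved}, so they agree for small $q$.
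\end{proof}

\subsection{The case of the deterministic HJB equation}

Theorem~\ref{thm:geo} also classifies invariant subspaces, in the sense of~\cite{GS}, for Markovian problems with uncontrolled volatility.

\begin{corollary}
Consider $u_t+H[u]=0$, where $H[u]=\frac12\operatorname{tr}(\eta(x)D^2u)+h(x,\nabla u)$ with $\eta,h$ smooth and $h_{pp}$ positive definite. Let $V$ be a finite-dimensional spanning space containing the constants. If $H[u]\in V$ for all $u$ in a nonempty open subset of an affine space $u_0+V$ of smooth functions, then $V$ is standard on $M$.
\end{corollary}

\begin{proof}
Differentiate $H[u]\in V$ twice at a point $u$ of the open set. This shows that $V$ is closed for the metric whose inverse is $h_{pp}(x,\nabla u(x))$. Being spanning, $V$ is homogeneous.
\end{proof}

The case $\eta=0$ is allowed, so the corollary includes deterministic optimal control.

\section{Merton's portfolio problem}\label{s:merton}

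Let $X$ be the wealth, $\varpi$ the amount held in the stock multiplied by its volatility, and $\varsigma$ the consumption rate:
\[
\dd X_t=(r_tX_t+\lambda_t\varpi_t-\varsigma_t)\dd t+\varpi_t\dd W^1_t .
\]
The interest rate $r$ and the Sharpe ratio $\lambda$ are predictable. For $p>0$ and $q<0$,
\begin{equation}\label{eq:merton}
H=-\frac{(\lambda p+\pi_1)^2}{2q}+rxp+h(t,p),
\end{equation}
where $h$ is the conjugate of the utility of consumption. We suppose that $h$ is smooth and that the optimal consumption is attained. We consider families on an interval with $\partial_xu_\theta>0$ and $\partial_x^2u_\theta<0$, so that Assumption~\ref{a:smooth} holds. The optimal volatility is $-(\lambda p+\pi_1)/q$. Hence Assumption~\ref{a:control} holds as soon as, at each wealth level, the marginal utility $\partial_xu_\theta$ is not constant in $\theta$.

\subsection{Complete market}

Let $m=1$, so that Assumption~\ref{a:noise} fails, and take $r=0$ and no consumption. For deterministic $\lambda$, the symmetries found in~\cite{DMTU} include the generators $u_x^{-\nu}$ multiplied by suitable functions of time. Their orbits are the families familiar from convex duality,
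\begin{equation}\label{eq:dual}
u_\theta(x)=\min_{p>0}\Big\{xp+\sum_{i=1}^d\theta^ip^{-\nu_i}\Big\},\qquad x>0,\quad\theta^i>0,
\end{equation}
where the $\nu_i>0$ are distinct.

These are reductions for any predictable $\lambda$. Indeed, $\partial_{\theta^i}u_\theta=p^{-\nu_i}$ with $p=\partial_xu_\theta$. Put $\phi(p)=\sum z^ip^{-\nu_i}$. Then $\pi_1=q\phi'$ and $\partial_\theta^2u_\theta(z,z)=q(\phi')^2$, so the left-hand side of~\eqref{eq:red} equals $-\lambda^2p^2/(2q)-\lambda p\phi'$. Since $-1/q=\sum\theta^i\nu_i(\nu_i+1)p^{-\nu_i-2}$, identity~\eqref{eq:red} holds with
\[
f^i=\tfrac12\lambda^2\nu_i(\nu_i+1)\,\theta^i+\lambda\nu_i\,z^i .
\]
The number $d$ is arbitrary. In particular, Assumption~\ref{a:noise} cannot be dropped from Theorem~\ref{thm:main}.

\subsection{Incomplete market}

Now let $m\ge2$. The next result applies to~\eqref{eq:merton} with any consumption utility as above, and equally to smooth nonlinear wealth dynamics.

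\begin{corollary}\label{cor:one}
Let $M$ be an open interval, and consider a reduction satisfying Assumptions~\ref{a:noise}--\ref{a:control}. After subtracting $u_0$, exactly one of the following holds.
\begin{enumerate}[(i)]
\item $V=\spn\{1,s\}$ for a coordinate $s$ on $M$. In this coordinate, $H(s,p,0,\pi)$ is affine in $s$ for $p$ near $0$ and all $\pi$.
\item $\dim V=3$, and the problem is locally linear-quadratic in the sense of Theorem~\ref{thm:LQ}.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\dim V\le3$. Assumption~\ref{a:control} excludes $V=\R1$, since the optimal fields would then not depend on $(\theta,z)$. The case $\dim V=3$ is Theorem~\ref{thm:LQ}. If $V=\spn\{1,s\}$, then $s$ has no critical point, because homogeneity and~\eqref{eq:flow} would otherwise make every point critical. So $s$ is a coordinate, and the condition $F(v,z)\in V$ is assertion (i).
\end{proof}

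The classical reductions for power, logarithmic and exponential utility belong to (i), with $s$ the utility function itself. Mean-variance hedging belongs to (ii). The families~\eqref{eq:dual} with $d\ge3$ cease to be reductions, since together with the additive constant they have more than three parameters. Thus the contact symmetries of Merton's problem yield arbitrarily large reductions when all risk can be hedged. With one unhedgeable source of risk, the only reductions satisfying our assumptions are the two types in Corollary~\ref{cor:one}.

\end{document}
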